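\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Limit Law of a Mixed Portmanteau Test\\ for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The portmanteau statistic of Mahdi and Fisher is a log-determinant built from the auto- and cross-correlations of ARMA residuals and their squares. A short, self-contained proof is given that its null limit is a weighted sum of independent chi-square variables. The determinant is handled by one scalar inequality. The correlations are handled together, by subtracting a multiple of the normal equations that makes them insensitive to the estimated parameters. No partial autocorrelations, expansion of the estimator, or earlier limit theorems for residuals are needed. The proof replaces normality by zero skewness and four moments, and a one-line change gives the limit for skewed noise.
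\end{abstract}

\noindent\textbf{Keywords:} ARMA residuals; Log-determinant; Martingale difference; Orthogonal moments; Portmanteau test.

\section{Introduction}

A fitted linear model can fail by leaving correlation in its residuals, in their squares, or between the two. Mahdi and Fisher \cite{MF} test for all of these failures with a single statistic $C_m$. Their main result \cite[Theorem 3.6]{MF} is that, for a Gaussian autoregressive moving average (ARMA) process, $C_m$ converges in law to a weighted sum of chi-square variables.

Their derivation has two parts. The first reduces $C_m$ to a quadratic form. It uses a Schur complement, a matrix logarithm, Kronecker identities, a factorization into partial autocorrelations, and the delta method. The second is the joint normality of four families of residual correlations \cite[Theorem 3.5]{MF}. Its proof is indicated by reference: three limit theorems \cite{BP,ML,PV} are to be combined by the method of \cite{WL}.

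This article proves both parts directly. For the first, the matrix in $C_m$ is the identity plus a small symmetric matrix of trace zero, so it suffices to expand $\log(1+a)$ at each eigenvalue. For the second, each correlation is written as an average of products of a function of the past and a function of the current innovation. Independence of the two factors shows that estimation has no effect on these averages. It also gives the martingale property and the whole covariance matrix.

Section \ref{sec:model} fixes the assumptions and reviews earlier work. Section \ref{sec:stat} contains the proof. Section \ref{sec:examples} works out two examples, and Section \ref{sec:discussion} comments on the scope of the argument.

\section{Time Series Modeling}\label{sec:model}

Let $z_1,\dots,z_n$ be observed from the stationary process
\[
\Phi(B)(z_t-\mu)=\Theta(B)\eps_t,\qquad
\Phi(B)=1-\sum_{i=1}^p\phi_iB^i,\qquad
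\Theta(B)=1+\sum_{j=1}^q\theta_jB^j .
\]
Here $B$ is the backshift, and $\Phi,\Theta$ are coprime with no zeros in the closed unit disc. Define $x_k\in\mathbb R^{p+q}$ by
\[
\sum_{k\ge1}x_kB^k=\Bigl(\frac{B}{\Phi(B)},\dots,\frac{B^p}{\Phi(B)},
\frac{B}{\Theta(B)},\dots,\frac{B^q}{\Theta(B)}\Bigr)'.
\]
The information matrix of the ARMA coefficients is $V=\sum_{k\ge1}x_kx_k'$, taken to be invertible as in \cite{MF}. Fix $m\ge1$, let $X_m$ have rows $x_1',\dots,x_m'$, and put $Q=X_mV^{-1}X_m'$. If $p=q=0$, put $Q=0$.

Write $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q,\mu)'$. A nearby value $b$ has polynomials $\Phi_b,\Theta_b$ and mean $\mu_b$. With $\Phi_b(B)/\Theta_b(B)=\sum_{l\ge0}\pi_l(b)B^l$, let
\[
e_t(b)=\sum_{0\le l<t}\pi_l(b)(z_{t-l}-\mu_b),\qquad
\eps_t(b)=\sum_{l\ge0}\pi_l(b)(z_{t-l}-\mu_b).
\]
The residuals are $\hat\eps_t=e_t(\hat\beta)$, and $\eps_t(\beta)=\eps_t$. We use $\nabla$ for the gradient in $b$, and $\partial$ for the gradient in its first $p+q$ coordinates.

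Put $d_t(b)=-\partial\eps_t(b)$. Since $\pi_0\equiv1$, this vector depends only on $z_{t-1},z_{t-2},\dots$ and is independent of $\eps_t$. Differentiating $\Theta_b(B)\eps_t(b)=\Phi_b(B)(z_t-\mu_b)$ gives
\begin{equation}\label{eq:d}
d_t:=d_t(\beta)=\sum_{k\ge1}x_k\eps_{t-k},\qquad
\nabla\eps_t(\beta)=-\bigl(d_t',\ \Phi(1)/\Theta(1)\bigr)'.
\end{equation}

The assumptions are as follows.
\begin{itemize}
\item[(A1)] The $\eps_t$ are iid with mean $0$, variance $\sigma^2>0$, $E\eps_t^3=0$ and $\sigma^4<E\eps_t^4<\infty$.
\item[(A2)] $\hat\beta-\beta=O_p(n^{-1/2})$, and the normal equations hold approximately:
$\sum_{t=1}^n\hat\eps_t\,\partial e_t(\hat\beta)=o_p(\sqrt n)$.
\end{itemize}
The Gaussian noise of \cite{MF} satisfies (A1), and $\sqrt n$-consistency is assumed there too. The normal equations make explicit the least squares or likelihood fit that \cite{MF} inherits from \cite{BP}. They are verified for these fits in Section \ref{sec:fit}. Section \ref{sec:ar} shows that the theorem is false under $\sqrt n$-consistency alone.

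\subsection{Portmanteau Review}

For $i,j\in\{1,2\}$ and $k\ge0$, let $s_i=n^{-1}\sum_{t=1}^n\hat\eps_t^{\,i}$ and
\[
\hat\gamma_{ij}(k)=\frac1n\sum_{t=k+1}^n(\hat\eps_{t-k}^{\,i}-s_i)(\hat\eps_t^{\,j}-s_j),\qquad
\hat\rho_{ij}(k)=\hat\rho_{ji}(-k)=\frac{\hat\gamma_{ij}(k)}{\sqrt{\hat\gamma_{ii}(0)\hat\gamma_{jj}(0)}}.
\]
The limit law of $\hat\rho_{11}$ is due to Box and Pierce \cite{BP} and McLeod \cite{McL}. That of $\hat\rho_{22}$ is due to McLeod and Li \cite{ML}, and those of $\hat\rho_{12}$ and $\hat\rho_{21}$ to Psaradakis and V\'avra \cite{PV}. The closest joint results are those of Wong and Ling \cite{WL} and Mahdi \cite{Mah}, which allow more general models. The usual method expands the estimator, expands the correlations, finds their joint law, and then collects the covariance terms.

Determinant statistics were introduced to this subject by Pe\~na and Rodr\'iguez \cite{PR02,PR06}. Mahdi and McLeod \cite{MM} expand a log-determinant in eigenvalues, after factoring it into Schur complements. Fisher and Gallagher \cite{FG} obtain the triangular lag weights from the trace of a squared correlation matrix; see also \cite{RF}. Lemma \ref{lem:det} applies these two ideas to the unfactored matrix.

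The subtraction used in Theorem \ref{thm:normal} is Neyman's orthogonalization \cite{Ney}. It has served to construct tests that are insensitive to estimation \cite{Woo,Bon}, including portmanteau tests \cite{WS}. Here it serves to analyze a given statistic, which it leaves unchanged to first order. The similar insensitivity of Hermite polynomials of residuals is exploited in \cite{BM}.

\section{The Test Statistic}\label{sec:stat}

Let $\hat R(m)$ be the symmetric matrix of order $2(m+1)$ indexed by pairs $(i,s)$, with $i\in\{1,2\}$ and $0\le s\le m$. Its entry in row $(i,s)$ and column $(j,t)$ is $\hat\rho_{ij}(t-s)$ if $s\ne t$, and the Kronecker symbol $\delta_{ij}$ if $s=t$. The statistic of \cite{MF} is
\[
C_m=-\frac nm\log\det\hat R(m).
\]
It may be given any value where it is undefined; the proof shows that this event has probability tending to zero.

Let $\hat r_m\in\mathbb R^{4m}$ list $\hat\rho_{ij}(1),\dots,\hat\rho_{ij}(m)$ for $ij=11,22,12,21$, in that order. Let $W$ be the diagonal matrix that gives each coordinate of lag $k$ the weight $w_k=(m+1-k)/m$, and put
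\[
\Sigma=\operatorname{diag}(I_m-Q,\ I_m,\ I_m,\ I_m).
\]

\subsection{Distribution of the Statistic}

Two textbook limit theorems are used. Suppose that $f_t$ is a fixed measurable vector function of $(\eps_t,\eps_{t-1},\dots)$, so that it is stationary and ergodic.
\begin{itemize}
\item \emph{Ergodic theorem.} If $E|f_0|<\infty$, then $n^{-1}\sum_{t=1}^nf_t\to Ef_0$ almost surely.
\item \emph{Martingale central limit theorem} (\cite{Bil}, with the Cram\'er--Wold device). If $E|f_0|^2<\infty$ and $E[f_t\mid\eps_{t-1},\eps_{t-2},\dots]=0$, then $n^{-1/2}\sum_{t=1}^nf_t\xrightarrow{D}\mathcal N(0,Ef_0f_0')$.
\end{itemize}

The first lemma is deterministic.

\begin{lemma}\label{lem:det}
Let $\tau=(2m\,\hat r_m'W\hat r_m)^{1/2}$. If $\tau\le1/2$, then $\hat R(m)$ is positive definite and
\[
|C_m-n\,\hat r_m'W\hat r_m|\le n\tau^3/m .
\]
\end{lemma}

\begin{proof}
The symmetric matrix $\hat R(m)-I$ has zero diagonal, and each coordinate $\hat\rho_{ij}(k)$ of $\hat r_m$ occupies $2(m+1-k)$ of its entries. All other entries vanish. Its eigenvalues $a_l$ therefore satisfy $\sum a_l=0$ and $\sum a_l^2=\tau^2$. In particular $|a_l|\le\tau\le1/2$, so
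\[
|\log(1+a_l)-a_l+a_l^2/2|\le|a_l|^3\le\tau a_l^2 .
\]
Sum over $l$ and multiply by $n/m$.
\end{proof}

The second lemma is Taylor's formula with the usual geometric bounds. Let
\[
y_t(b)=\bigl(\eps_t(b),\dots,\eps_{t-m}(b),\,d_t(b)'\bigr),\qquad
\hat y_t=\bigl(\hat\eps_t,\dots,\hat\eps_{t-m},\,-\partial e_t(\hat\beta)'\bigr).
\]
Below, $\sum_t$ runs over $1\le t\le n$.

\begin{lemma}\label{lem:sub}
Suppose that the $\eps_t$ are iid with $E\eps_t^4<\infty$ and that $\hat\beta-\beta=O_p(n^{-1/2})$. Let $F$ be a polynomial of degree at most four, and put $f_t(b)=F(y_t(b))$ and $\hat f_t=F(\hat y_t)$. Then
\[
\sum_t\hat f_t=\sum_tf_t(\beta)+n\,E[\nabla f_0(\beta)]'(\hat\beta-\beta)+o_p(\sqrt n).
\]
\end{lemma}

\begin{proof}
Choose $\nu\in(0,1)$ and a closed ball $N$ about $\beta$ such that, for $b\in N$, neither $\Phi_b$ nor $\Theta_b$ vanishes on the closed disc of radius $1/\nu$. By Cauchy's estimate, $\pi_l(b)$ and its derivatives up to order three are $O(\nu^l)$, uniformly on $N$. The stationary sequence
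\[
M_t=\sum_{l\ge0}\nu^l(1+|z_{t-l}|)\ge1
\]
satisfies $EM_t^4<\infty$ and $\nu^kM_{t-k}\le M_t$ for $k\ge0$. Let $K$ denote a generic constant. On $N$, the vector $y_t(b)$ and its first two derivatives are bounded by $KM_t$. Dropping the terms that involve $z_0,z_{-1},\dots$ changes $y_t(b)$ by at most $K\nu^tM_0\le KM_t$. Hence, on the event $\hat\beta\in N$, whose probability tends to one,
\[
\bigl|\hat f_t-f_t(\beta)-\nabla f_t(\beta)'(\hat\beta-\beta)\bigr|
\le K\nu^tM_0M_t^3+K|\hat\beta-\beta|^2M_t^4 .
\]
Since $E[M_0M_t^3]\le EM_0^4$, the right side sums to $O_p(1)$. Finally, the ergodic theorem gives $\sum_t\nabla f_t(\beta)=nE\nabla f_0(\beta)+o_p(n)$.
\end{proof}

\begin{theorem}\label{thm:normal}
Under {\rm(A1)} and {\rm(A2)}, $\sqrt n\,\hat r_m\xrightarrow{D}\mathcal N(0,\Sigma)$.
\end{theorem}

\begin{proof}
\emph{Step 1: standardize.} Rescale so that $\sigma=1$, and put
\[
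h_1(x)=x,\qquad h_2(x)=(x^2-1)/\sqrt{E\eps_0^4-1}.
\]
By (A1), the variables $h_i(\eps_t)$, over all $i$ and $t$, are centered and orthonormal. Replacing $\hat\eps_t^{\,i}$ by $h_i(\hat\eps_t)$ changes no correlation. Lemma \ref{lem:sub} gives $\sum_th_i(\hat\eps_{t-k})=O_p(\sqrt n)$ for $0\le k\le m$, and $n^{-1}\sum_th_i(\hat\eps_t)^2\to1$ in probability. So the denominators of the correlations tend to one, while centering and the first $k$ terms affect the numerators by $O_p(1/n)$. It remains to find the joint limit of
\[
S_{ijk}=n^{-1/2}\sum_th_i(\hat\eps_{t-k})\,h_j(\hat\eps_t),\qquad 1\le k\le m.
\]

\emph{Step 2: subtract the normal equations.} Define
\begin{equation}\label{eq:g}
g_t^{ijk}(b)=h_i(\eps_{t-k}(b))-\ind\{i=j=1\}\,x_k'V^{-1}d_t(b),\qquad
f_t^{ijk}(b)=g_t^{ijk}(b)\,h_j(\eps_t(b)).
\end{equation}
By (A2), $S_{ijk}=n^{-1/2}\sum_t\hat f_t^{ijk}+o_p(1)$.

From now on, quantities without a hat are evaluated at $\beta$. The variables $g_t$, $\nabla g_t$ and $\nabla\eps_t$ depend only on the innovations before time $t$. Writing $\dot h_j$ for the derivative of $h_j$, we get
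\[
E\nabla f_t^{ijk}=E[\nabla g_t^{ijk}]\;E[h_j(\eps_t)]+E[g_t^{ijk}\,\nabla\eps_t]\;E[\dot h_j(\eps_t)].
\]
The first product is zero. For $j=2$ so is the second, since $\dot h_2(\eps_t)$ is a multiple of $\eps_t$. For $j=1$, orthonormality and \eqref{eq:d} give
\begin{equation}\label{eq:orth}
E[d_td_t']=V,\qquad E[h_i(\eps_{t-k})\,d_t]=\delta_{i1}x_k .
\end{equation}
Thus $g_t^{i1k}$ is orthogonal to $d_t$. Being centered, it is orthogonal to all of $\nabla\eps_t$. So $E\nabla f_t^{ijk}=0$ in every case, and Lemma \ref{lem:sub} yields
\[
S_{ijk}=n^{-1/2}\sum_tg_t^{ijk}\,h_j(\eps_t)+o_p(1).
\]

\emph{Step 3: apply the central limit theorem.} The summands are square integrable and have mean zero given the past. The $S_{ijk}$ therefore have a centered, jointly normal limit. By independence and \eqref{eq:orth}, the limiting covariance of $S_{ijk}$ and $S_{uvl}$ is
\[
E[h_j(\eps_t)h_v(\eps_t)]\;E[g_t^{ijk}g_t^{uvl}]
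=\delta_{jv}\,\delta_{iu}\bigl(\delta_{kl}-\ind\{i=j=1\}\,x_k'V^{-1}x_l\bigr).
\]
These are the entries of $\Sigma$.
\end{proof}

The main theorem of \cite{MF} follows.

\begin{theorem}\label{thm:main}
Under {\rm(A1)} and {\rm(A2)}, for every fixed $m\ge1$,
\[
C_m\xrightarrow{D}\sum_{l=1}^{4m}\lambda_l\,\chi^2_{1,l},
\]
with $\lambda_1,\dots,\lambda_{4m}$ the eigenvalues of $\Sigma W$ and the $\chi^2_{1,l}$ independent chi-square variables on one degree of freedom.
\end{theorem}

\begin{proof}
Theorem \ref{thm:normal} gives $\tau=O_p(n^{-1/2})$, so $C_m=n\hat r_m'W\hat r_m+O_p(n^{-1/2})$ by Lemma \ref{lem:det}. This converges in law to $Z'\Sigma^{1/2}W\Sigma^{1/2}Z$, where $Z\sim\mathcal N(0,I_{4m})$. The symmetric matrix $\Sigma^{1/2}W\Sigma^{1/2}$ has the same eigenvalues as $\Sigma W$. Diagonalize it by an orthogonal matrix, which preserves the law of $Z$.
\end{proof}

For skewed noise, \cite{MF} turns to the bootstrap. The same proof gives the limit explicitly.

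\begin{corollary}\label{cor:skew}
Drop the condition $E\eps_t^3=0$. Put $\kappa=\operatorname{corr}(\eps_t,\eps_t^2)$, $\Gamma_{11}=\Gamma_{22}=1$ and $\Gamma_{12}=\Gamma_{21}=\kappa$. Theorems \ref{thm:normal} and \ref{thm:main} remain true when the $(ij,uv)$ block of $\Sigma$ is
\[
\Gamma_{jv}\bigl(\Gamma_{iu}I_m-\ind\{\min(j,v)=1\}\,\Gamma_{i1}\Gamma_{u1}Q\bigr).
\]
\end{corollary}

\begin{proof}
Now $E[h_i(\eps_t)h_u(\eps_t)]=\Gamma_{iu}$, so $\delta_{i1}$ becomes $\Gamma_{i1}$ in \eqref{eq:orth}. Replace $\ind\{i=j=1\}$ in \eqref{eq:g} by $\ind\{j=1\}\Gamma_{i1}$. Then $g_t^{i1k}$ is again centered and orthogonal to $d_t$, and Steps 1 and 2 go through. The product of expectations in Step 3 is the $(k,l)$ entry of the stated block.
\end{proof}

\subsection{Estimation Methods}\label{sec:fit}

This subsection is not used above. It confirms that the usual fitting methods and residuals are covered.

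\begin{lemma}
A $\sqrt n$-consistent estimator whose ARMA coefficients are obtained by conditional least squares, unconditional least squares or Gaussian maximum likelihood satisfies {\rm(A2)}. The mean may be estimated jointly or beforehand.
\end{lemma}

\begin{proof}
With probability tending to one the optimum is interior, so $\partial$ of the criterion vanishes. Let $e=(e_1(b),\dots,e_n(b))'$. For conditional least squares this says $\partial(e'e)=0$, as required.

For the other two methods, note that $e$ is a unit triangular transform of the centered data. Under the model with parameter $b$, the variable $e_t(b)$ is the innovation at $t$ minus $\sum_{l\ge t}\pi_l(b)(z_{t-l}-\mu_b)$, and this sum involves only presample values. So $e$ has model covariance $\sigma^2(I+G)$, where $G$ is positive semidefinite and $G_{st},\partial G_{st}=O(\nu^{s+t})$ uniformly on $N$. Minus twice the log-likelihood is
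\[
n\log(2\pi\sigma^2)+\log\det(I+G)+\sigma^{-2}(e'e-e'He),\qquad H=G-G(I+G)^{-1}G .
\]
Since $\|(I+G)^{-1}\|\le1$, we also have $H_{st},\partial H_{st}=O(\nu^{s+t})$. Hence, uniformly on $N$,
\[
\partial\log\det(I+G)=\tr\{(I+G)^{-1}\partial G\}=O(1),\qquad
|\partial(e'He)|\le K\Bigl(\sum_t\nu^tM_t\Bigr)^2=O_p(1).
\]
As $\hat\sigma^2\le e'e/n=O_p(1)$, the likelihood equations give $\partial(e'e)=O_p(1)$ at $\hat\beta$. Unconditional least squares only omits the determinant.
\end{proof}

\begin{remark}
Suppose that each $\hat\eps_t$ is altered by at most $\nu^tU_n$, with $U_n=O_p(1)$. The sums in Step 1 then change by at most $K\sum_t\nu^tU_n(M_t+U_n)^3=O_p(1)$, so the results still hold. This covers any $O_p(1)$ starting values for the residual recursion. It also covers exact one-step prediction errors, standardized or not. Indeed, by the bounds on $G$ and $H$, the model regression of $e_t$ on its predecessors is at most $K\nu^t\sum_{s\ge1}\nu^sM_s$ in modulus, and its error variance is $\sigma^2\{1+O(\nu^{2t})\}$.
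\end{remark}

\section{Illustrative Applications}\label{sec:examples}

\subsection{First-Order Autoregression}\label{sec:ar}

For a Gaussian AR(1) process, $x_k=\phi^{k-1}$ and $V=(1-\phi^2)^{-1}$. Theorem \ref{thm:main} gives $C_1\xrightarrow{D}\phi^2Z^2+\chi^2_3$, where $Z$ is standard normal and independent of $\chi^2_3$. This example clarifies two points in the statement of \cite{MF}.

First, a condition on the estimator beyond its rate is needed. Add $n^{-1/2}$ to the least squares estimate of $\phi$, which keeps it $\sqrt n$-consistent. Since $E\,\partial(\eps_{t-1}\eps_t)=-1$, Lemma \ref{lem:sub} shows that $S_{111}$ shifts by $-1+o_p(1)$. By Step 2, the other three sums shift by $o_p(1)$. The limit becomes $(\phi Z-1)^2+\chi_3^2$, which has a different mean.

Second, $Q$ is described in \cite{MF} as idempotent. Here its nonzero eigenvalue is $1-\phi^{2m}$, so that description is a large-$m$ approximation. Theorems \ref{thm:normal} and \ref{thm:main} use the same matrix $Q=X_mV^{-1}X_m'$ and do not need idempotence.

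\subsection{Skewed White Noise}

Take $p=q=0$ in Corollary \ref{cor:skew}. Up to the order of the blocks, $\Sigma=\Gamma\otimes\Gamma\otimes I_m$. Lag $k$ thus contributes the eigenvalues $w_k(1+\kappa)^2$, $w_k(1-\kappa)^2$ and, twice, $w_k(1-\kappa^2)$. The limit law keeps the mean $2(m+1)$ that it has for Gaussian noise, but its variance is multiplied by $(1+\kappa^2)^2$. This agrees qualitatively with the AR(1) simulations of \cite{MF}, where skewness distorts the size of the test more than symmetric heavy tails do.

\section{Discussion}\label{sec:discussion}

The proof is shorter for two reasons. The determinant is never factored, so Schur complements and partial autocorrelations do not arise. The normal equations are subtracted before any expansion, so the limit law of $\hat\beta$ and its covariances with the correlations are never needed. One application of the central limit theorem then gives the four marginal laws together with their asymptotic independence.

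As in \cite{MF}, the lag $m$ and the model orders are fixed. The gamma approximation and the bootstrap proposed there are ways of computing critical values and are not studied here. Independence of the innovations is used to factor the expectations in Steps 2 and 3, and merely uncorrelated noise would in general lead to a different covariance matrix.

\end{document}
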